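# Controlling KL Divergence in Flow Matching by Penalizing Flow Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang et al. (2025) bound the total variation (TV) error of flow matching by the mean absolute value of a divergence residual $r$, and ask for a comparably cheap way to control the Kullback–Leibler (KL) divergence. We determine the largest $f$-divergence that a convex penalty on $r$ controls. The penalty $|r|$ gives their theorem. The penalty $e^{|r|}-1-|r|$ bounds the KL divergence in both directions, with constant one and without Lipschitz constants or higher derivatives. We identify a minimal penalty for which the worst-case KL error equals the loss, on every probability path and at every loss level. We also give a necessary and sufficient growth condition for KL control, which excludes all polynomial penalties. Finally, we show that the existing conditional bound becomes trivial as the terminal noise vanishes. For Gaussian paths and bounded data, we replace it with a simulation-free loss whose excess risk bounds both KL divergences and vanishes exactly at the true vector field.

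## 1. Introduction

Flow matching (FM) trains a generative ODE by regression (Lipman et al., 2023). One prescribes a probability path $p_t$ from noise to data, together with a vector field $u_t$ satisfying
$$\partial_tp_t+\nabla\cdot(p_tu_t)=0. \tag{1}$$
A model $v_t$ is fitted to $u_t$, and its flow carries $p_0$ to a learned path $\hat p_t$. Densities change along a flow through the divergence of the field, so a small error $v_t-u_t$ does not by itself make $\hat p_t$ close to $p_t$.

Huang et al. (2025) measure the missing information by the *residual*
$$r_t:=\nabla\cdot(v_t-u_t)+(v_t-u_t)\cdot\nabla\log p_t .$$
Their main result is
$$\mathrm{TV}(p_t,\hat p_t)\le\tfrac12\mathcal L_{\rm DM}\le\tfrac12\mathcal L_{\rm CDM}. \tag{2}$$
Here $\mathcal L_{\rm DM}=\mathbb E|r|$, with $t\sim U[0,1]$ and $x\sim p_t$. The computable loss $\mathcal L_{\rm CDM}$ is the same expression for the path conditioned on a data point, averaged over the data.

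This result has two limitations. It says nothing about the KL divergence, which governs likelihood, and its authors leave efficient KL control as an open problem. In addition, $\mathcal L_{\rm CDM}$ generally does not vanish at $v=u$. We address both.

### 1.1 Our Contribution

- We extend the first inequality in (2) to every convex penalty $\Phi(r)$. For penalties differentiable at zero, the resulting $f$-divergence bound is the best possible on *each* probability path (Theorem 3.2).

- We prove that
$$\max\{\mathrm{KL}(p_t\|\hat p_t),\,\mathrm{KL}(\hat p_t\|p_t)\}\le\mathbb E\big[e^{|r|}-1-|r|\big], \tag{3}$$
and identify a smaller penalty for which the worst-case KL error equals the loss (Theorem 3.4). We then characterize the even superlinear penalties that control KL (Theorem 3.5). In particular, KL can diverge while the velocity error tends to zero uniformly and all moments of the divergence error tend to zero.

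- We show that $\frac12\mathcal L_{\rm CDM}\ge1-o(1)$ for every model when the data have no atoms and the terminal noise tends to zero (Proposition 4.1). We construct a conditional loss, costing two Jacobian–vector products per sample, whose excess risk bounds TV and both KL divergences (Theorem 4.2).

### 1.2 Some Additional Related Works

The closest bounds are those of Ben-Hamu et al. (2022). They prove the first inequality in (2); see also Li et al. (2024). They further prove
$$q\Big(1-\int p_t^{1/q}\hat p_t^{1-1/q}\Big)\le(\mathbb E|r|^q)^{1/q},\qquad \mathrm{KL}(\hat p_t\|p_t)\le\|r\|_\infty. \tag{4}$$
Corollary 3.3 strengthens the first bound. Unlike the second bound, (3) is quadratic for small $r$, covers both directions, and allows unbounded residuals. The last point matters because on a Gaussian path even a constant velocity error has an unbounded residual.

Other KL bounds for ODE samplers pass through the score of $\hat p_t$. Lu et al. (2022) control it by score matching up to third order. Su et al. (2025) assume a bounded gradient of the divergence and obtain constants exponential in the Lipschitz bounds. The recent preprint arXiv:2612.42058 (Section 5.4) also takes this route, and shows that small velocity error alone is insufficient. Our bounds use neither the score of $\hat p_t$ nor second derivatives of $v$.

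For a stationary Gaussian path, it is classical that exponential integrability of the weighted divergence gives integrability of the transported density (Cruzeiro, 1983; Ambrosio and Figalli, 2009). Clop et al. (2016) weaken the required growth to $\exp(|r|/\log|r|)$, which anticipates the scale in Theorem 3.5. Our aim is different: optimal error bounds that vanish with the loss, with converses on arbitrary paths.

Our upper bounds combine two existing ideas. Proposition 3.1 is Lemma 1 of Ben-Hamu et al. (2022), written for a general penalty. The scalar problem (5) appears in unbalanced transport, where Schmitzer and Wirth (2019) express its dual as a time-one flow and characterize the endpoint costs that can arise. Lemma A.1 and the existence statement in Lemma A.2 belong to that theory, and we do not claim them as new. We prove them because we need explicit estimates.

### 1.3 Organization

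Section 2 fixes the setting. Section 3 gives the error bounds and their converses, and Section 4 treats conditional losses. All proofs are in Appendix A.

## 2. Flow Matching

A field $v:[0,1]\times\mathbb R^d\to\mathbb R^d$ is *admissible* if $v$ and $\nabla v$ are continuous and its flow maps $\phi_t$, $t\in[0,1]$, are diffeomorphisms of $\mathbb R^d$. Linear growth suffices for the last condition. The learned density $\hat p_t$ is the pushforward of $p_0$ under $\phi_t$.

A *path* consists of positive probability densities $p_t$ and an admissible field $u_t$, both smooth on $[0,1]\times\mathbb R^d$, that satisfy (1). We write $\psi_t$ for the flow of $u$.

The main example is the *Gaussian path*, in which $p_t$ is the law of
$$x=\alpha_tx_1+\sigma_tz.$$
Here $x_1$ is a data point with $|x_1|\le R$, and $z\sim\mathcal N(0,I)$ is independent of it. The schedules are smooth, with $\alpha_0=0$ and $\sigma_t>0$, and $\gamma_t:=\alpha_t/\sigma_t$ satisfies $\dot\gamma_t>0$. This includes the optimal transport path with $\sigma_{\min}>0$. The marginal field is
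$$u_t(x)=\frac{\dot\sigma_t}{\sigma_t}x+\sigma_t\dot\gamma_t\,\mu_t(x),\qquad \mu_t(x):=\mathbb E[x_1\mid x].$$
Replacing $\mu_t(x)$ by $x_1$ gives the conditional field.

For a convex $f:(0,\infty)\to[0,\infty)$ with $f(1)=0$, let $D_f(p\|\hat p)=\int f(p/\hat p)\,\hat p$. The KL divergence corresponds to
$$f_{\rm KL}(a)=a\log a-a+1,$$
and the reverse KL divergence to $af_{\rm KL}(1/a)$.

A *penalty* is a convex function $\Phi:\mathbb R\to[0,\infty)$ with $\Phi(0)=0$. It is *superlinear* if $\Phi(r)/|r|\to\infty$ as $|r|\to\infty$. We write $\Phi^*$ for its convex conjugate, and set
$$\mathcal L_\Phi(v):=\int_0^1\!\!\int\Phi(r_t)\,p_t\,dx\,dt,\qquad \Psi(r):=e^{|r|}-1-|r|.$$

## 3. Sharp Error Analysis for Probability Paths

Throughout this section the path is arbitrary and $v$ is admissible.

### 3.1 ODE for the Ratio Between Probability Flows

By a *curve* we mean a positive Lipschitz function $c$ on $[0,1]$ with $c_0=1$. Define
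$$A_\Phi(c):=\int_0^1c_t\,\Phi(\dot c_t/c_t)\,dt,\qquad f_\Phi(a):=\inf\{A_\Phi(c):c_1=a\}. \tag{5}$$
Along each learned trajectory the density ratio is such a curve, and the loss is its average cost.

**Proposition 3.1.** *The ratio $\rho_t(x):=(p_t/\hat p_t)(\phi_t(x))$ satisfies $\rho_0=1$ and $\dot\rho_t(x)=r_t(\phi_t(x))\rho_t(x)$. Moreover,*
$$\mathcal L_\Phi(v)=\mathbb E_{x\sim p_0}A_\Phi(\rho(x)),\qquad D_f(p_t\|\hat p_t)=\mathbb E_{x\sim p_0}f(\rho_t(x)).$$

### 3.2 Optimal Error Bound for a Given Penalty

**Theorem 3.2.** *Let $\Phi$ be a penalty.*

*(a) For every $t\in[0,1]$, we have $D_{f_\Phi}(p_t\|\hat p_t)\le\mathcal L_\Phi(v)$.*

*(b) Suppose that $\Phi'(0)=0$. Fix any one path and any $C,\eta>0$. If $D_f(p_1\|\hat p_1)\le C\mathcal L_\Phi(v)$ for all admissible $v$ with $\sup|v-u|\le\eta$, then $f\le Cf_\Phi$.*

By part (b), neither a favorable data distribution nor a uniformly small velocity error allows a better inequality of this form. For powers, (5) can be solved explicitly.

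**Corollary 3.3.** *For every $q\ge1$,*
$$\big\|p_t^{1/q}-\hat p_t^{1/q}\big\|_{L^q}\le\tfrac1q\,(\mathbb E|r|^q)^{1/q}.$$

The case $q=1$ is the first inequality in (2). For $q>1$, Hölder's inequality recovers the first bound in (4). At $q=2$ we obtain $\int(\sqrt{p_t}-\sqrt{\hat p_t})^2\le\frac14\mathbb Er^2$, whereas (4) bounds the same quantity by $(\mathbb Er^2)^{1/2}$.

### 3.3 Error Bounds in KL Divergence

To control KL without slack, we need a penalty with $f_\Phi=f_{\rm KL}$. Let $J$ be the *iterative logarithm* of $e^\xi-1$ (see Szekeres, 1958), which satisfies
$$J(e^\xi-1)=e^\xi J(\xi),\qquad J(\xi)\sim\xi^2/2\quad(\xi\to0). \tag{6}$$
Lemma A.2 constructs $J$ by a monotone iteration and shows that it is convex. Set $\Phi_\star:=J^*$.

**Theorem 3.4.** *The function $\Phi_\star$ is a penalty with $\Phi_\star\le\Psi$, and the following hold on every path.*

*(a) For every $t\in[0,1]$,*
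$$\mathrm{KL}(p_t\|\hat p_t)\le\mathbb E\,\Phi_\star(r),\qquad \mathrm{KL}(\hat p_t\|p_t)\le\mathbb E\,\Phi_\star(-r).$$
*In particular, (3) holds.*

*(b) For all $\ell,\eta>0$,*
$$\sup\big\{\mathrm{KL}(p_1\|\hat p_1):\ \mathcal L_{\Phi_\star}(v)\le\ell,\ \sup|v-u|\le\eta\big\}=\ell .$$

*(c) If a penalty $\Phi\le\Phi_\star$ satisfies $\mathrm{KL}(p_1\|\hat p_1)\le\mathcal L_\Phi(v)$ for all admissible $v$, then $\Phi=\Phi_\star$.*

The constant in the simpler bound (3) is also optimal. Take $p_t=\mathcal N(0,1)$, $u=0$ and $v\equiv\epsilon>0$. Both KL divergences equal $\epsilon^2/2$ at $t=1$, and the right side of (3) is $\epsilon^2/2+O(\epsilon^3)$.

We next determine how much growth is needed if a constant factor is allowed.

**Theorem 3.5.** *Let $\Phi$ be an even superlinear penalty, and fix any path. There is a finite $C$ with $\mathrm{KL}(p_1\|\hat p_1)\le C\mathcal L_\Phi(v)$ for all admissible $v$ if and only if both of the following hold:*

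*(i) $\liminf_{r\to0}\Phi(r)/r^2>0$;*

*(ii) for some $K>0$ and all large $\xi$,*
$$\int_\xi^{e^{K\xi}}\frac{dy}{\Phi^*(y)}\ge1.$$

*In that case $C$ can be chosen to depend only on $\Phi$, and the bound holds for both KL divergences at all times. If (ii) fails, there are admissible fields $v^n$ with*
$$\sup|v^n-u|\to0,\qquad\mathcal L_\Phi(v^n)\to0,\qquad\mathrm{KL}(p_1\|\hat p_1^n)\to\infty.$$

**Remark 3.6.** Condition (ii) fails for every power $|r|^q$ with $q>1$, since then $\int^\infty dy/\Phi^*(y)<\infty$.

Now let $\Phi$ satisfy (i) and equal $\exp(|r|/(\log|r|)^\beta)$ for large $|r|$, where $\beta\ge0$. For large $y$,
$$y(\Phi^{-1}(y)-1)\le\Phi^*(y)\le y\,s_y,$$
where $s_y>0$ solves $\Phi(s_y)=ys_y$. Hence $\Phi^*(y)\asymp y\log y\,(\log\log y)^\beta$, and (ii) holds exactly when $\beta\le1$.

For $\beta=2$, the fields $v^n$ have $\mathbb E|r|^q\to0$ for every finite $q$. By construction they equal $u$ outside a fixed compact set, so all moments of $\nabla\cdot(v^n-u)$ also tend to zero.

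## 4. Consistent Conditional Divergence Matching

The residual involves the unknown marginal field. In this section we work with Gaussian paths and turn to losses that can be evaluated on samples.

### 4.1 Limitation of the Conditional Residual

The marginal residual is the posterior mean of the conditional residual (Huang et al., 2025). By Jensen's inequality, every upper bound in Section 3 therefore remains true with the conditional residual in place of $r$. This extends the second inequality in (2), but that step can lose all information about the model.

**Proposition 4.1.** *If $\alpha_1=1$, then every admissible $v$ satisfies*
$$\tfrac12\mathcal L_{\rm CDM}(v)\ge1-d\sigma_1-\sup_y\mathbb P\big(|x_1-y|\le\sqrt{\sigma_1}\big).$$
*For data without atoms, the right side tends to $1$ as $\sigma_1\to0$.*

### 4.2 A Loss Whose Excess Risk Bounds KL

The conditional FM loss is also nonzero at $v=u$. It is useful because its *excess* over that value equals the marginal error. We look for a loss whose excess controls KL.

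Parametrize the model by a denoiser $D_t$, so that
$$v_t(x)=\frac{\dot\sigma_t}{\sigma_t}x+\sigma_t\dot\gamma_tD_t(x).$$
Suppress $t$ and put $\tau:=\sigma\nabla\cdot D(x)$. We allow two ways of evaluating the divergence.

- *Exact:* set $\tau_1=\tau_2=\tau$ and $k=1$.
- *Randomized* (Hutchinson, 1989): set $\tau_i=\sigma\,\varepsilon_i^\top\nabla D(x)\varepsilon_i$ and $k=d$, where $\varepsilon_1,\varepsilon_2$ are independent and uniform on $\{\pm1\}^d$.

For a sample $(t,x_1,z)$, let
$$w=D(x)-x_1,\qquad\hat z=z-\gamma w,\qquad W=w\cdot(z+\hat z),$$
$$Q=\dot\gamma^2\Big[(\tau_1-W)(\tau_2-W)+\tfrac12W^2+|\hat z|^2|w|^2\Big].$$
The first term is a trace form of second-order denoising (Meng et al., 2021; Lu et al., 2022). The other two are a multiple of the Bregman divergence of $|z|^4$, and so are minimized by the conditional mean (Savage, 1971).

A quadratic penalty on $r$ cannot control KL, by Theorem 3.5. We therefore add an exponential term that vanishes at the true field. With $\nu=|x|/\sigma+\gamma R$, set
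$$b=\dot\gamma\big[(k+1)\gamma R^2+2R\nu\big],\qquad h=\dot\gamma\big[(|\tau_1|-k\gamma R^2)_++\nu\,(|D(x)|-R)_+\big].$$
For a parameter $B\ge0$, define
$$\mathcal R_B(v):=\mathbb E\Big[(1+e^{b-B})\,Q+e^{b-B}(e^h-1)\Big]. \tag{7}$$
The average over the probes $\varepsilon_i$ is taken first, which makes the integrand nonnegative.

**Theorem 4.2.** *For every data distribution supported in $\{|x_1|\le R\}$ and every $B\ge0$, the value $\mathcal R_B(u)$ is finite and $u$ is the unique admissible minimizer of $\mathcal R_B$. For every admissible $v$ and every $t\in[0,1]$,*
$$\max\{\mathrm{KL}(p_t\|\hat p_t),\,\mathrm{KL}(\hat p_t\|p_t)\}\le(B+4)\big(\mathcal R_B(v)-\mathcal R_B(u)\big),$$
$$\mathrm{TV}(p_t,\hat p_t)^2\le\tfrac12\big(\mathcal R_B(v)-\mathcal R_B(u)\big).$$

**Remark 4.3.** A polynomial value of $B$ keeps the weights in (7) small on average. We have $\nu\le|z|+2\gamma R$, and Gaussian concentration gives $\log\mathbb Ee^{\lambda|z|}\le\lambda\sqrt d+\lambda^2/2$ for $\lambda\ge0$. Reparametrize time so that $\gamma_t=\Gamma t$. Then
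$$B=(k+7)\Gamma^2R^2+2\Gamma R\sqrt d$$
gives $\mathbb Ee^{b-B}\le1$. Moreover, (11) below shows that wherever $|D|\le R$, the conditional excess of $Q$ is at most
$$2|\nabla\cdot(v-u)|^2+11(\nu/\sigma)^2|v-u|^2.$$
So for models with $h=0$, the excess risk is bounded by a weighted mean-square error of the field and its divergence.

## 5. Concluding Remarks

The residual that controls TV also controls both KL divergences, provided its penalty grows almost exponentially. The bounds in Section 3 are sharp on every path. Theorem 4.2 turns them into a simulation-free objective that uses only first derivatives of the model, which answers the question of Huang et al. (2025) for Gaussian paths and bounded data.

These results concern population losses and exact ODE flows. We do not claim that the factor $B+4$ is optimal, and we have not tested (7) experimentally.

## Appendix A. Missing Proofs

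### A.1 The Scalar Problem

For a curve $c$, write $g=\dot c/c$. We use four elementary facts.

**(F1)** The function $(c,s)\mapsto c\Phi(s/c)$ is jointly convex. Hence $A_\Phi$ is convex, and $f_\Phi$ is finite, convex and nonnegative on $(0,\infty)$, with $f_\Phi(1)=0$.

**(F2)** Freezing a curve at time $t$ shows that $f_\Phi(c_t)\le A_\Phi(c)$.

**(F3)** The infimum in (5) may be restricted to smooth curves, and to smooth nondecreasing curves if $a>1$. For monotonicity, replace $c_t$ by $\min\{a,\max_{s\le t}c_s\}$. At almost every time, the new curve either has derivative zero or agrees with $c$ in value and derivative, so the cost does not increase. For smoothness, extend $g$ periodically and mollify it. This preserves its integral and its upper and lower bounds, and the costs converge by dominated convergence.

**(F4)** The substitution $c_t\mapsto c_{1-t}/c_1$ gives $f_{\Phi(-\cdot)}(a)=af_\Phi(1/a)$. So for even $\Phi$, a bound $f_{\rm KL}\le Cf_\Phi$ implies the same bound for the generator of the reverse KL divergence.

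**Lemma A.1.** *Let $\Phi$ be a superlinear penalty. Let $S(\xi)$ be the value at time $1$ of the solution of $\dot y=\Phi^*(y)$, $y_0=\xi$, with $S(\xi)=\infty$ if the solution blows up by then. Then $S$ is finite on a neighborhood of $(-\infty,0]$, and*
$$S(\xi)=\sup_{a>0}\{a\xi-f_\Phi(a)\},\qquad f_\Phi(a)=\sup_\xi\{a\xi-S(\xi)\}.$$

*Proof.* The function $\Phi^*$ is finite, convex and nonnegative, and it vanishes at $0$. Thus solutions are unique and nondecreasing, and $0$ is an equilibrium. It follows that $\{S<\infty\}=(-\infty,\xi_*)$ for some $\xi_*\in(0,\infty]$.

For $\xi<\xi_*$ and any curve $c$, Young's inequality gives
$$\frac d{dt}(c_ty_{1-t})=c_t\big(g_ty_{1-t}-\Phi^*(y_{1-t})\big)\le c_t\Phi(g_t).$$
Integrating yields $c_1\xi-S(\xi)\le A_\Phi(c)$. Equality holds when $g_t$ is the right derivative of $\Phi^*$ at $y_{1-t}$, which is a bounded function of $t$. This proves the first identity for $\xi<\xi_*$.

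If $\xi_*<\infty$, then $S(\xi)\to\infty$ as $\xi\uparrow\xi_*$. Otherwise the solutions would stay in a compact set, and $S(\xi_*)$ would be finite. The supremum in the first identity is nondecreasing in $\xi$, so it too is infinite on $[\xi_*,\infty)$. The second identity follows from (F1) by convex duality. ∎

**Lemma A.2.** *There is a convex $J:\mathbb R\to[0,\infty)$ satisfying (6). Its conjugate $\Phi_\star$ is a superlinear penalty with $f_{\Phi_\star}=f_{\rm KL}$ and $\Phi_\star\le\Psi$. Moreover,*
$$\Phi_\star(-r)\le r^2/2\le\Phi_\star(r)\qquad(r\ge0). \tag{8}$$

*Proof.* Consider the order-preserving operators
$$(T_+F)(\xi)=(1+\xi)F(\log(1+\xi))\quad(\xi\ge0),$$
$$(T_-F)(\xi)=e^{-\xi}F(e^\xi-1)\quad(\xi\le0).$$
With $F$ and its derivatives evaluated at the inner argument,
$$(T_+F)'=F+F',\qquad (T_+F)''=\frac{F'+F''}{1+\xi},$$
$$(T_-F)'=F'-e^{-\xi}F,\qquad (T_-F)''=e^{-\xi}F-F'+e^\xi F''.$$
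So $T_+$ preserves smooth nonnegative convex functions that are nondecreasing, and $T_-$ preserves those that are nonincreasing.

Let $F_0(\xi)=\xi^2/2$. The inequality $s^2\le4\sinh^2(s/2)$ gives $T_+F_0\le F_0$ and $T_-F_0\ge F_0$. Thus $T_+^nF_0$ decreases in $n$ and $T_-^nF_0$ increases. Each sequence has a barrier.

- On $[0,\infty)$, let $F_+(\xi)=(1+\xi)\log(1+\xi)-\xi\le F_0(\xi)$. With $s=\log(1+\xi)$, the inequality $T_+F_+\ge F_+$ reads $F_+(s)\ge s-1+e^{-s}$. Both sides vanish to first order at $0$, and their second derivatives satisfy $1/(1+s)\ge e^{-s}$. Hence $T_+^nF_0\ge F_+$.

- On $(-1,0]$, let $F_-(\xi)=\xi-\log(1+\xi)\ge F_0(\xi)$. Then
$$T_-F_-(\xi)=e^{-\xi}\int_{\log(1+\xi)}^\xi e^s\,ds\le F_-(\xi).$$
Hence $T_-^nF_0\le F_-$ on $(-1,0]$. Since $e^\xi-1\in(-1,0]$ for all $\xi\le0$, the sequence is bounded at every $\xi\le0$.

Define $J$ on each half-line as the limit. It is convex on both half-lines and is minimized at $0$, so it is convex on $\mathbb R$. It is fixed by $T_\pm$, which together with the barriers gives (6).

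We have $J(\xi)\ge F_+(|\xi|)=\Psi^*(\xi)$, with $J\le F_0$ on $[0,\infty)$ and $J\ge F_0$ on $(-\infty,0]$. Taking conjugates gives $0\le\Phi_\star\le\Psi$ and (8). Since $J$ is finite, $\Phi_\star$ is superlinear.

Finally, we claim that
$$\int_\xi^{e^\xi-1}\frac{dy}{J(y)}=1\qquad(\xi\ne0). \tag{9}$$
By (6), the left side has derivative zero on each half-line and tends to $1$ as $\xi\to0$, which proves the claim. Hence $S(\xi)=e^\xi-1$, and Lemma A.1 gives $f_{\Phi_\star}=f_{\rm KL}$. ∎

### A.2 Realizing a Curve by a Vector Field

The converses require a field whose density ratio follows a prescribed curve on a set of prescribed mass. We use a rapidly oscillating triangular rearrangement in the manner of Knothe (1957). Let $\Omega=[0,1]^d$ and $\omega=\int_\Omega p_0>0$.

**Lemma A.3.** *Fix a path and a smooth curve $c$. Let $0<\eta\le1/4$ and $0<\epsilon\le1/(8\max c)$, and put $\delta=3\epsilon\max c$. There is an admissible $v$ with $\sup|v-u|\le\eta$, and with $v_t=u_t$ outside $\psi_t(\Omega)$, such that for all $f$ and $\Phi$,*
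$$D_f(p_1\|\hat p_1)\ge(1-\eta)\,\omega\epsilon\,f(c_1),$$
$$\mathcal L_\Phi(v)\le(1+\eta)\,\omega\epsilon\Big[A_\Phi(c)+\int_0^1c_t\frac{\Phi(-\delta g_t)}\delta\,dt\Big]. \tag{10}$$

*Proof.* Choose a smooth $1$-periodic function $\theta$ with mean zero that vanishes near the integers. We require that $-2\epsilon\le\theta\le1$, that $\theta=1$ on an interval of length $\epsilon$, and that $\int_0^1\theta_+\le(1+\eta)\epsilon$. A positive bump in $(0,1/4)$ and a negative bump in $(1/4,1)$ suffice.

Write $x=(x^1,x')$. On $\Omega$, define
$$\bar p(x')=\int_0^1p_0(s,x')\,ds,\qquad U(x)=\frac1{\bar p(x')}\int_0^{x^1}p_0(s,x')\,ds.$$
The map $\Theta(x)=(U(x),x')$ is a diffeomorphism of $\Omega$, and $p_0=\bar p\det\nabla\Theta$. Choose $\chi\in C_c^\infty((0,1)^{d-1})$ with $0\le\chi\le1$ and $\int_{\{\chi=1\}}\bar p\ge(1-\eta)\omega$. If $d=1$, take $\chi=1$. For a positive integer $N$, let
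$$G_t(s,x')=\Big(s+(c_t-1)\chi(x')\int_0^s\theta(Ny)\,dy,\ x'\Big).$$
The $s$-derivative of the first component is $1+(c_t-1)\chi(x')\theta(Ns)>0$, and $G_t$ is the identity near $\partial\Omega$. Therefore $T_t=\Theta^{-1}\circ G_t\circ\Theta$ extends by the identity to a smooth family of diffeomorphisms of $\mathbb R^d$, with $T_0=\mathrm{id}$.

Set $\phi_t=\psi_t\circ T_t$ and $v_t=(\partial_t\phi_t)\circ\phi_t^{-1}$. Then $v$ is admissible, and
$$(v_t-u_t)(\phi_t(x))=\nabla\psi_t(T_tx)\,\partial_tT_t(x).$$
This vanishes for $x\notin\Omega$. It is uniformly $O(1/N)$ because $\theta$ has mean zero, so it is at most $\eta$ for large $N$.

Let $Z(x)=\chi(x')\theta(NU(x))$ on $\Omega$, and $Z=0$ elsewhere. The change of variables formula gives
$$\rho_t(x)=\frac{p_0(T_tx)\det\nabla T_t(x)}{p_0(x)}=1+Z(x)(c_t-1).$$
Under $p_0$ conditioned on $\Omega$, the variable $U$ is uniform and independent of $x'$. Hence
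$$\mathbb P(Z=1)\ge(1-\eta)\omega\epsilon,\qquad\mathbb EZ_-=\mathbb EZ_+\le(1+\eta)\omega\epsilon.$$
The bound on $D_f$ now follows from Proposition 3.1 and $f\ge0$.

Where $Z\ge0$, convexity gives $A_\Phi(\rho(x))\le Z\,A_\Phi(c)$. Where $Z<0$, we have $\rho_t\ge3/4$ and $\dot\rho_t/\rho_t=-\lambda_tg_t$, with $\lambda_t=|Z|c_t/\rho_t\le\delta$. Since $\Phi(\lambda s)/\lambda$ is nondecreasing in $\lambda>0$,
$$A_\Phi(\rho(x))=|Z|\int_0^1c_t\frac{\Phi(-\lambda_tg_t)}{\lambda_t}\,dt\le|Z|\int_0^1c_t\frac{\Phi(-\delta g_t)}{\delta}\,dt.$$
Averaging over $x\sim p_0$ proves (10). ∎

### A.3 Proofs for Section 3

**Proof of Proposition 3.1.** By (1) and Liouville's formula,
$$\frac d{dt}\log p_t(\phi_t)=\big[-\nabla\cdot u_t+(v_t-u_t)\cdot\nabla\log p_t\big](\phi_t),$$
$$\frac d{dt}\log\hat p_t(\phi_t)=-(\nabla\cdot v_t)(\phi_t).$$
Subtracting gives the ODE for $\rho$. The two identities follow from Tonelli's theorem, because $\phi_t$ pushes $p_0$ to $\hat p_t$. ∎

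**Proof of Theorem 3.2.** Part (a) follows from Proposition 3.1 and (F2).

For (b), suppose that $f(a)>Cf_\Phi(a)$ for some $a$. By (F3), there is a smooth curve with $c_1=a$ and $f(a)>CA_\Phi(c)$. Since $g$ is bounded and $\Phi'(0)=0$, the integral in (10) tends to zero with $\epsilon$. Taking the parameters $\epsilon$ and $\eta$ of Lemma A.3 small enough gives $D_f(p_1\|\hat p_1)>C\mathcal L_\Phi(v)$, a contradiction. ∎

**Proof of Corollary 3.3.** For $\Phi=|r|^q$, Jensen's inequality gives
$$A_\Phi(c)=q^q\int_0^1\Big|\frac d{dt}c_t^{1/q}\Big|^qdt\ge q^q\,|c_1^{1/q}-1|^q,$$
with equality when $c^{1/q}$ is affine. Now apply Theorem 3.2(a). ∎

**Proof of Theorem 3.4.** Part (a) follows from Theorem 3.2(a), Lemma A.2 and (F4).

For (b), the supremum is at most $\ell$ by (a). For the lower bound we may shrink $\eta$, so assume $\eta\le1/4$. Given $a>1$, use (F3) to choose a smooth nondecreasing curve with $c_1=a$ and cost $A\le(1+\eta)f_{\rm KL}(a)$. Put
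$$\epsilon=\frac{\ell}{(1+\eta)^2\omega A}.$$
Since $A\ge f_{\rm KL}(a)$, we have $\epsilon a\to0$ as $a\to\infty$. For large $a$, Lemma A.3 therefore applies with $\delta\le\eta$. By (8) and $g\ge0$,
$$\Phi_\star(-\delta g)/\delta\le\delta g^2/2\le\delta\,\Phi_\star(g).$$
Hence $\mathcal L_{\Phi_\star}(v)\le\ell$, while $\mathrm{KL}(p_1\|\hat p_1)\ge(1-\eta)(1+\eta)^{-3}\ell$. Letting $\eta\to0$ proves (b).

For (c), the penalty $\bar\Phi=(\Phi+\Phi_\star)/2$ is superlinear, has $\bar\Phi'(0)=0$, and still bounds KL. Theorem 3.2(b) gives $f_{\bar\Phi}\ge f_{\rm KL}$. By Lemma A.1, the time-one map of $\bar\Phi^*$ is then at most $e^\xi-1$, that is,
$$\int_\xi^{e^\xi-1}\frac{dy}{\bar\Phi^*(y)}\ge1\qquad(\xi\ne0).$$
On the other hand, $\bar\Phi^*\ge J$. By (9) and continuity, $\bar\Phi^*=J$. Thus $\Phi=\Phi_\star$. ∎

**Proof of Theorem 3.5.** In the notation of Lemma A.1, condition (ii) says that $S(\xi)\le e^{K\xi}$ for all large $\xi$.

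*Sufficiency.* By (i) and convexity, $\Phi(r)\ge\kappa\min\{r^2,r_0|r|\}$ for some $\kappa,r_0>0$. Hence $\Phi^*(y)\le y^2/(4\kappa)$ for $|y|\le\kappa r_0$. By ODE comparison, $S(\xi)\le\xi+\xi^2/\kappa$ near zero. Lemma A.1 then gives
$$f_\Phi(a)\ge\kappa'\min\{(a-1)^2,|a-1|\}$$
for some $\kappa'>0$. Since $f_{\rm KL}(a)\le(a-1)^2$, the function $f_{\rm KL}$ is at most a constant multiple of $f_\Phi$ on each interval $(0,a_0]$.

For large $a$, take $\xi=(\log a)/K$ in Lemma A.1. By (ii), $f_\Phi(a)\ge(a\log a)/K-a$. Thus $f_{\rm KL}\le Cf_\Phi$ everywhere, with $C$ depending only on $\Phi$. Theorem 3.2(a) and (F4) give both KL bounds.

*Failure of (i).* In this case convexity and evenness force $\Phi'(0)=0$. A linear KL bound would give $f_{\rm KL}\le Cf_\Phi$ by Theorem 3.2(b). Testing with $c_t=e^{st}$ yields
$$f_{\rm KL}(e^s)\le C\,\Phi(s)\,\frac{e^s-1}s.$$
As $s\to0$ this implies (i), a contradiction.

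*Failure of (ii).* Suppose that $f_{\rm KL}\le Cf_\Phi$ for all large $a$. Then $f_\Phi\ge f_{\rm KL}/C-C'$ everywhere for some $C'$, and so
$$S(\xi)\le(e^{C\xi}-1)/C+C'\le e^{2C\xi}$$
for large $\xi$. This is (ii). Hence there are $a_n\to\infty$ with $f_{\rm KL}(a_n)/f_\Phi(a_n)\to\infty$.

Since $S$ is finite at some positive point, $f_\Phi(a)\ge\kappa a$ for large $a$ and some $\kappa>0$. Choose smooth nondecreasing curves ending at $a_n$ with costs $A_n\le2f_\Phi(a_n)$, and put
$$\epsilon_n=\big(A_nf_{\rm KL}(a_n)\big)^{-1/2}.$$
Then $\epsilon_nA_n\to0$, $\epsilon_na_n\to0$ and $\epsilon_nf_{\rm KL}(a_n)\to\infty$.

For large $n$, apply Lemma A.3 with $\eta=1/n$. Because $\Phi$ is even and $\delta\le1$, the integral in (10) is at most $A_n$. The three claimed limits follow, and they rule out a linear bound. ∎

### A.4 Proofs for Section 4

**Proof of Proposition 4.1.** Every conditional path starts at $p_0$. Applying Corollary 3.3 with $q=1$ to each of them gives
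$$\tfrac12\mathcal L_{\rm CDM}(v)\ge\mathbb E_{x_1}\mathrm{TV}\big(\mathcal N(x_1,\sigma_1^2I),\hat p_1\big).$$
Consider the ball of radius $\sqrt{\sigma_1}$ around $x_1$. By Markov's inequality, its Gaussian mass is at least $1-d\sigma_1$. By Fubini's theorem, its expected $\hat p_1$-mass is at most $\sup_y\mathbb P(|x_1-y|\le\sqrt{\sigma_1})$. This proves the inequality. If the supremum did not tend to zero, compactness of the data support would produce an atom. ∎

**Lemma A.4.** *For $B\ge0$, the penalty $\Phi_B(r)=r^2/2+e^{-B}\Psi(r)$ satisfies $f_{\rm KL}\le(B+4)f_{\Phi_B}$.*

*Proof.* Let $c$ be a curve with $c_1=a$. Write its cost as $A=A_2+e^{-B}A_\Psi$, where $A_2=\frac12\int cg^2$. By (F2) and the proof of Corollary 3.3,
$$A_2\ge2(\sqrt{c_t}-1)^2\qquad\text{for every }t.$$

We use the standard inequality $f_{\rm KL}(a)\le(2+\log_+a)(\sqrt a-1)^2$ (cf. Birgé and Massart, 1998). To check it, put $s=\sqrt a$. The right side minus the left side vanishes to first order at $s=1$. Its second derivative is $-4\log s\ge0$ for $s\le1$, and $6-4/s-2/s^2\ge0$ for $s\ge1$. Consequently, $f_{\rm KL}(a)\le(B+4)A$ whenever $\log a\le2B+6$.

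Now let $\log a>2B+6$, so that $A\ge8$. Put $q=e/(e-1)\in(1.5,1.6)$. Since
$$\int_0^1(\log c_t+g_t)\frac{e^t}{e-1}\,dt=q\log a,$$
Jensen's inequality gives $a^q\le q\int_0^1c_te^{g_t}\,dt$. Using $e^g\le2\Psi(g)+2$ and $c_t\le2+A_2$, we obtain
$$a^{3/2}\le1.6\,(2A_\Psi+2A_2+4)\le4e^BA.$$
The function $a^{-1/2}\log a$ decreases for $a\ge e^2$. Therefore
$$f_{\rm KL}(a)\le a\log a\le4e^BA\cdot e^{-B-3}(2B+6)\le(B+4)A.$$
Taking the infimum over $c$ completes the proof. ∎

**Proof of Theorem 4.2.** Condition on $(t,x)$, and define
$$\Delta=D-\mu,\qquad\zeta=\mu-x_1,\qquad m=x/\sigma-\gamma\mu,$$
$$V=\mathbb E[|\zeta|^2\mid x],\qquad P=\Delta\cdot(m+\hat z).$$
Then $z=m+\gamma\zeta$, $\hat z=m-\gamma\Delta$ and $w=\Delta+\zeta$. Also $|\mu|\le R$, $V\le R^2$ and $|m|\le\nu$.

Differentiating the Gaussian kernel gives $\nabla\log p_t=-m/\sigma$ and $\sigma\nabla\mu=\gamma\operatorname{Cov}(x_1\mid x)$. Hence
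$$r=\dot\gamma\,(\tau-\gamma V-\Delta\cdot m)=\dot\gamma\big[(\tau-\gamma V-P)+\Delta\cdot\hat z\big].$$

*The term $Q$.* Expanding gives $W=P+2\zeta\cdot m+\gamma|\zeta|^2$. So $W$ has conditional mean $P+\gamma V$, and its conditional variance does not depend on the model. Averaging $(\tau_1-W)(\tau_2-W)$ over the probes gives $(\tau-W)^2$. Thus
$$\dot\gamma^{-2}\,\mathbb E[Q\mid x]=(\tau-\gamma V-P)^2+\tfrac12(P+\gamma V)^2+|\hat z|^2(|\Delta|^2+V)+\tfrac32\operatorname{Var}(W\mid x).$$
Since $\gamma P=|m|^2-|\hat z|^2$, the sum $\gamma PV+|\hat z|^2V=|m|^2V$ does not depend on the model either. At $v=u$ we have $\Delta=0$, $P=0$ and $\tau=\gamma V$. The conditional excess of $Q$ is therefore
$$\mathcal E=\dot\gamma^2\Big[(\tau-\gamma V-P)^2+\tfrac12P^2+|\hat z|^2|\Delta|^2\Big]\ \ge\ \tfrac12r^2. \tag{11}$$

*The term $h$.* At $v=u$ we have $|D|\le R$ and $0\le\tau_1\le k\gamma R^2$, so $h=0$. For this field, $|Q|$ is bounded by a polynomial in $|z|$, and $b$ by an affine function of $|z|$, uniformly in $t$. Hence $\mathcal R_B(u)<\infty$.

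For general $v$, let $\bar h$ be $h$ with $\tau$ in place of $\tau_1$. Since $e^h$ is convex in $\tau_1$, its average over the probes is at least $e^{\bar h}$. Moreover,
$$|r|\le\dot\gamma\big[|\tau|+\gamma R^2+(|D|+R)\nu\big]\le b+\bar h.$$
Let $s=\min\{|r|,b\}$. Then $\Psi(s)\le e^br^2/2$, and
$$\Psi(r)-\Psi(s)\le e^{|r|}-e^s\le e^b(e^{\bar h}-1).$$
Adding these two bounds gives
$$\Psi(r)\le e^b\big(\tfrac12r^2+e^{\bar h}-1\big). \tag{12}$$

*Conclusion.* By (11) and (12),
$$\mathcal R_B(v)-\mathcal R_B(u)\ge\mathbb E\big[(1+e^{b-B})\mathcal E+e^{b-B}(e^{\bar h}-1)\big]\ge\mathcal L_{\Phi_B}(v).$$
Both KL bounds now follow from Lemma A.4, (F4) and Theorem 3.2(a). The TV bound follows from
$$\mathrm{TV}(p_t,\hat p_t)^2\le\tfrac14(\mathbb E|r|)^2\le\tfrac14\mathbb Er^2\le\tfrac12\mathcal L_{\Phi_B}(v).$$

Finally, zero excess forces $\mathcal E=0$ almost everywhere, so $P=0$ and $|\hat z||\Delta|=0$. Where $\hat z\neq0$, this gives $\Delta=0$. Where $\hat z=0$, we have $P=\gamma|\Delta|^2$, so again $\Delta=0$ for $t>0$. By continuity, $v=u$. ∎
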